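# CoverHAC: Hierarchical Agglomerative Clustering in a Nearly Logarithmic Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We present CoverHAC, a distributed algorithm for $(1+\epsilon)$-approximate average-linkage hierarchical agglomerative clustering (HAC) of graphs. For constant $\epsilon$ and polynomially bounded weights, it computes the entire dendrogram of any $n$-vertex graph in $O(\log n\,(\log\log n)^6)$ rounds. It uses $O(n)$ words per machine, linear total memory and near-linear work. With only $S\ge n^{\Omega(1)}$ words per machine, the number of rounds grows by a factor of $O(\log(2n/S))$.

The TeraHAC algorithm of Dhulipala, Lee, Łącki and Mirrokni has the same approximation guarantee but no nontrivial round bound. The best earlier bound we know is $O(\log^3 n)$, given by ParHAC. Our main tool is a clustering procedure whose output changes little when one vertex is added to its input. We show that this property lets machines cluster the parts of a random partition independently while leaving few highly similar pairs between different parts.

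## 1 Introduction

Hierarchical agglomerative clustering builds a binary tree of clusters, called a dendrogram, by starting from singletons and repeatedly joining a most similar pair. In the graph setting the input lists the nonzero similarities as weighted edges. Under *average linkage*, the similarity of two clusters is the mean weight over all pairs of their vertices, with missing edges counted as zero.

The exact problem is P-complete [3], so scalable algorithms allow any merge whose similarity is within a factor $1+\epsilon$ of the current maximum. This relaxation admits a near-linear time sequential algorithm [2] and a parallel algorithm, ParHAC [3]. For constant $\epsilon$ and polynomially bounded weights, ParHAC consists of three nested loops of $O(\log n)$ iterations each. This gives $O(\log^3 n)$ communication rounds in a distributed implementation.

To reduce communication, Dhulipala, Lee, Łącki and Mirrokni [1] designed TeraHAC. It alternates between partitioning the graph, merging clusters inside each part, and contracting. Their main theoretical result is that merges passing a local test, called *good* merges, always produce a $(1+\epsilon)$-approximate dendrogram. This result says nothing about the progress made in a round. They ask whether the number of rounds can be bounded for a suitable partitioning method, and whether their approach can be made efficient for the whole dendrogram.

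### 1.1 Our Contribution

We show that good merges can be scheduled so that the whole dendrogram is finished in a nearly logarithmic number of rounds. We use the Massively Parallel Computation (MPC) model. Let $W$ be the ratio of the largest to the smallest edge weight.

**Theorem 1.** *Fix a constant $\delta>0$. Let $\epsilon\in(0,1]$ and $n^\delta\le S\le n$. Given a graph with $n$ vertices and $m$ edges, CoverHAC computes a $(1+\epsilon)$-approximate average-linkage dendrogram by a sequence of $(1+\epsilon)$-good merges. It uses $O(S)$ words per machine and $O(m+n)$ words in total. With high probability it finishes in*

$$O\!\left(\epsilon^{-5}\,\log(nW)\,\log(2n/S)\,(\log\log n)^6\right)$$

*rounds. Its expected total work is $(m+n)\log(nW)\,(\epsilon^{-1}\log n)^{O(1)}$.*

The output is always correct; randomness affects only the cost. The table compares round bounds for constant $\epsilon$ and $W=n^{O(1)}$, where $\tilde O$ hides powers of $\log\log n$.

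| Algorithm | Memory per machine | Rounds |
|---|---|---|
| TeraHAC [1] | one part and its incident edges | no nontrivial bound |
| ParHAC [3] | any $S$ with $n^\delta\le S\le n$ | $O(\log^3 n)$ |
| CoverHAC | $n^\delta$ | $\tilde O(\log^2 n)$ |
| CoverHAC | $n$, or $n/\mathrm{polylog}\,n$ | $\tilde O(\log n)$ |

Linear memory is a natural setting for this comparison. TeraHAC stores all edges of a vertex on one machine, which can already take $\Theta(n)$ words.

**Approach.** As in ParHAC, we work in $O(\epsilon^{-1}\log(nW))$ phases, each of which lowers the maximum similarity by a factor $1-\Omega(\epsilon)$. The difficulty is to complete a phase in $\mathrm{poly}(\log\log n)$ rounds when $S=n$. A fast matching algorithm does not suffice, because a cluster may double $\Omega(\log n)$ times within one phase. We use three ideas.

1. We give a local procedure, Grow, after which every highly similar pair includes a cluster made of many input clusters. Its output is stable under the addition of one input cluster.
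2. We prove that any stable procedure, run separately on the parts of a random partition, leaves few unresolved pairs between parts. Iterating gives a small vertex cover of the highly similar pairs.
3. The clusters of the cover absorb their neighbors until only pairs inside the cover matter. We then repeat on the cover. More memory per cluster is now available, so the next cover shrinks by a larger factor.

CoverHAC keeps the partition, merge and contract pattern of TeraHAC. It changes both the partitioning method and the local procedure, and it adds some global merging steps. We claim no bound for TeraHAC with its original affinity partitioning.

### 1.2 Further Related Work

RAC [4] computes exact HAC by merging reciprocal nearest neighbors and can need linearly many rounds. Bateni et al. [5] prove further hardness results for exact average linkage. Polylogarithmic depth is known for some other linkages in low dimensions [6], and DynHAC [7] uses good merges in the dynamic setting. MPC algorithms also exist for Dasgupta's objective [8], which is a different goal from approximating each merge.

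Our analysis builds on several earlier ideas. Geometric phases, and red/blue proposals with a limit on growth, come from ParHAC. Random vertex partitioning was developed for matching by Czumaj et al. [9]. The closest technique is that of Behnezhad, Hajiaghayi and Harris [10]. They compute maximal matchings in $O(\log\log n)$ rounds by combining the Lipschitz property and query complexity of greedy matching with the Efron–Stein inequality. Our Lemma 1 plays the role of their analysis but needs only stability. It is proved by a replacement argument in the spirit of Chatterjee's covariance identity [11].

Lemma 3 collects standard facts about greedy matching; compare [12, 13]. Reinvesting the memory freed by contraction is familiar from connectivity algorithms [14]. The allocation problem of Section 5 is related to $b$-matching [15], but we need a maximality condition rather than an approximation ratio. Its last step uses the proposal analysis of [16].

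## 2 Preliminaries

Let $G=(V,E,w)$ have positive edge weights, and put $w(xy)=0$ for non-edges. The *similarity* of disjoint clusters $A,B\subseteq V$ is $w(A,B)=\sum_{x\in A,y\in B}w(xy)/(|A||B|)$. If $A$ and $B$ are partitioned into pieces $A_i$ and $B_j$, then

$$w(A,B)=\sum_{i,j}\frac{|A_i|}{|A|}\,\frac{|B_j|}{|B|}\;w(A_i,B_j).\tag{1}$$

Thus merging increases neither the maximum similarity nor the number of pairs above a given threshold. Also, if $A\subseteq A'$ and $A'$ is disjoint from $B$, then

$$w(A',B)\ge \frac{|A|}{|A'|}\,w(A,B).\tag{2}$$

A merge is *$(1+\epsilon)$-approximate* if its similarity is at least the current maximum divided by $1+\epsilon$. A dendrogram is $(1+\epsilon)$-approximate if it can be produced by such merges, continuing until all similarities are zero.

Following [1], let $w_{\max}(A)$ be the largest current similarity involving $A$. Let $\mathrm M(A)$ be the smallest similarity of a merge used to form $A$, or $\infty$ for a singleton. The merge of $A$ and $B$ is *$(1+\epsilon)$-good* if

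$$\max\{w_{\max}(A),w_{\max}(B)\}\le(1+\epsilon)\min\{\mathrm M(A),\mathrm M(B),w(A,B)\}.$$

**Model.** In an MPC round, each machine computes locally and then sends and receives $O(S)$ words. We assume that a sum of weights fits in $O(1)$ words and that arithmetic has unit cost. For $S\ge n^\delta$, sorting and prefix sums on $n^{O(1)}$ items take $O(1)$ rounds, linear total memory and near-linear work [17, 18]. These primitives let us contract clusters, aggregate over neighborhoods, and send each part of a partition to a machine.

A *trial* is a block of $O(1/\epsilon)$ rounds that reaches a checkable goal with probability at least $1/2$, conditioned on the past. A deterministic step counts as a trial that always succeeds. We will bound the number of successful trials needed.

**Parameters.** We assume that $n$ exceeds a sufficiently large constant, and $\log$ has base 2. Set

$$\gamma=\epsilon/8,\qquad L=\lceil\log\log n\rceil+1,\qquad \mu=\log(2n/S),\qquad \eta=c\,(\gamma/L)^5,$$

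$$T=\lceil 30\gamma^{-1}\ln(1/\eta)\rceil,\qquad \kappa=CTL^2,\qquad b_j=2^{2^j},\qquad \sigma_j=b_j^{\,\kappa}.$$

Here $C$ is a large integer constant, fixed in Lemma 5, and $c\le 1$ is a small positive constant, fixed in Lemma 8. Until then, hidden constants do not depend on $c$. The choice of $T$ gives $(1+\gamma/28)^T\ge1/\eta$ and $(1-\gamma)^T\le\eta$.

## 3 Stable Clustering of a Random Partition

In this section we identify a property that lets machines work independently, and then construct a clustering procedure that has it.

**Definition 1 (Stable rule).** Let $U$ be a finite set, and consider objects with a symmetric, irreflexive *conflict* relation. A *rule* maps each $X\subseteq U$ and each random seed $\rho$ to a finite set $R_\rho(X)$ of objects, no two of which conflict. The rule is *$\sigma$-stable* if, for all $X\subseteq U$ and $v\in U\setminus X$,

$$\mathbb E_\rho\,\big|R_\rho(X\cup\{v\})\,\triangle\, R_\rho(X)\big|^2\le\sigma^2 .$$

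A *random $k$-partition* places each element independently and uniformly in one of $k$ parts.

**Lemma 1.** *Let $R$ be $\sigma$-stable, and let $U_1,\dots,U_k$ be a random $k$-partition of $U$, independent of $\rho$. The expected number of conflicting pairs in $\bigcup_iR_\rho(U_i)$ is at most $(k-1)|U|\sigma^2/2$.*

*Proof.* Assume $k\ge2$. Let $f(X,Y)$ count the conflicting pairs in $R_\rho(X)\times R_\rho(Y)$, so that $f(X,X)=0$. Write $X+v$ for $X\cup\{v\}$, and let $D_v(X)=|R_\rho(X+v)\triangle R_\rho(X)|$. The function $f$ is a bilinear form, with coefficients in $\{0,1\}$, in the indicator vectors of the two outputs. Hence for $v\notin X\cup Y$,

$$f(X+v,Y)+f(X,Y+v)-f(X+v,Y+v)-f(X,Y)\le D_v(X)D_v(Y).\tag{3}$$

For fixed $X$ and $Y$, the right side has expectation at most $\sigma^2$ by Cauchy–Schwarz.

Now generate $(X,Y)$ by treating the elements independently. A *tied* element joins both sets with probability $1/k$ and otherwise joins neither. A *split* element joins only $X$ with probability $1/k$, only $Y$ with probability $1/k$, and otherwise neither. If all elements are tied, then $f(X,Y)=0$. If all are split, then $(X,Y)$ is distributed as $(U_1,U_2)$.

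Change the elements from tied to split one at a time. Changing $v$ alters $\mathbb Ef$ by exactly $1/k$ times the expected left side of (3), where $X$ and $Y$ are formed by the other elements. Therefore $\mathbb Ef(U_1,U_2)\le|U|\sigma^2/k$. Summing over the $\binom k2$ pairs of parts proves the lemma. ∎

Parts that do not fit on a machine will be skipped. The next lemma bounds the resulting loss.

**Lemma 2.** *Let $H$ be a graph on $U$ with at most $s\Delta$ edges, where $s>0$ and $\Delta\ge1$. Take a random $k$-partition with $k=\lceil\Delta^{2/3}\rceil$, and say that a part overflows if it induces more than $s$ edges. The expected number of edges with an endpoint in an overflowing part is at most $2(|U|+s)\Delta^{2/3}$.*

*Proof.* The part containing a given vertex induces at most $|U|/k+s\Delta/k^2$ edges in expectation. Apply Markov's inequality to both endpoints of every edge. The expectation in question is then at most $2\Delta(|U|/k+s\Delta/k^2)\le 2(|U|+s)\Delta^{2/3}$. ∎

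Our procedure is built from *greedy matching*, which scans the edges in a given order and takes each edge whose endpoints are both unmatched. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $\Gamma$ be a graph with a node $v$. Run greedy matching on $\Gamma$ and on $\Gamma-v$ using the same edge order.*

*(a) The two sets of unmatched nodes differ in exactly one node.*

*(b) If $\Gamma$ has at most $n^2$ nodes and the order is uniformly random, then with probability at least $1-n^{-10}$ the two matchings differ in at most $\Lambda=O(\log^2n)$ edges.*

### 3.1 Absorbing Mutually Dissimilar Clusters

Consider a bipartite graph of *items* and *bins*, where each bin has a positive integer capacity. An *allocation* assigns some of the items to one adjacent bin each, respecting the capacities. It is *half-maximal* if every bin adjacent to an unassigned item is at least half full.

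Algorithm 1 takes a set $F$ of clusters, called *hosts*, and a disjoint set $N$ of clusters that serve as items. It merges items into hosts and never merges two hosts. The parameter $b$ may be infinite.

**Algorithm 1: Absorb$(F,N,\theta,b)$.** All hosts start unmarked. Run $T$ *epochs*, each as follows.

1. Each unmarked host $A$ sets $\beta=\gamma|A|/7$. An item $x$ with $w(A,x)>\theta$ has a *type* for $A$, which is $\infty$ if $|x|\ge\beta$ and $\lfloor\log|x|\rfloor$ otherwise. The host activates type $\infty$ and every integer type $i\ge0$ with $2^i<\beta$, whether or not items of these types exist.
2. Repeat the following *step* $L$ times.
   - A host with $\chi\ge1$ active types opens one new bin per active type, adjacent to the items of that type still in $N$. The capacity is $1$ for type $\infty$ and $\min\{2b,\lceil\beta/(\chi2^i)\rceil\}$ for type $i$.
   - Compute a half-maximal allocation. Assigned items leave $N$ and are *held* by their hosts.
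   - Deactivate each type whose bin is less than half full.
   - A host holding at least $b$ items becomes *marked*. A host holding total size at least $\beta/4$ is *saturated* in this epoch. In either case it deactivates all its types.
3. Each host merges with the items it holds, in nondecreasing order of size.

**Lemma 4.** *Suppose that all similarities are at most $1$ and those within $N$ are at most $\theta$, where $\theta>0$. Every merge made by Absorb has similarity at least $\theta/(1+\gamma)$. At the end, every unmarked host has similarity at most $\theta+\eta$ to every item left in $N$.*

*Proof.* Consider one host in one epoch, and let $A$ be its cluster at the start of the epoch. Before the last step in which it opens bins, it holds total size less than $\beta/4$. The items of finite type received in that step have total size at most

$$\sum_{i\text{ active}}2^{i+1}\Big(\frac{\beta}{\chi2^i}+1\Big)\le2\beta+4\beta .$$

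So its items of finite type have total size less than $7\beta=\gamma|A|$. An item of type $\infty$ saturates the host, so there is at most one, and it is merged last. Before each merge the host therefore has size at most $(1+\gamma)|A|$. The first claim follows from (2).

Now take a host that is never marked. If it is saturated in every epoch, it grows by a factor of at least $(1+\gamma/28)^T\ge1/\eta$. Its original cluster then forms at most an $\eta$ fraction of it, and the rest consists of items. By (1), its similarity to any remaining item is at most $\eta+\theta$.

Otherwise, consider an epoch in which it is not saturated, and let $A$ be its cluster at the start of that epoch. In every step its bin of type $\infty$, if present, stays empty. No bin of capacity $2b$ becomes half full, since that would mark the host. Thus every bin that is at least half full contains total size at least $\beta/(2\chi)$. Since the host is not saturated, fewer than $\chi/2$ types remain active after the step.

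Initially $\chi\le\log n+2<2^L$, so each type is eventually deactivated because its bin is less than half full. By half-maximality, every item $x$ left after this epoch has $w(A,x)\le\theta$. The final host is a union of $A$ and items, so (1) bounds its similarity to each remaining item by $\theta$. ∎

### 3.2 Growing Large Clusters

Let $\alpha=1-2\gamma$. Algorithm 2 takes a set $X$ of clusters with similarities at most $1$. It performs merges and splits the resulting clusters into two sets $F$ and $N$.

**Algorithm 2: Grow$_j(X)$.** If $j=0$, compute a greedy matching of the pairs with similarity above $\alpha$ and merge the matched pairs. Return the unions as $F$ and the unmatched clusters as $N$. If $j\ge1$, do the following.

1. Let $(F_1,N_1)=\text{Grow}_{j-1}(X)$.
2. Run Absorb$(F_1,N_1,\alpha+(j-1)\eta,b_j)$. Let $F^*$ be the marked hosts, $F'$ the unmarked hosts, and $N'$ the remaining items.
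3. Let $(F_2,N_2)=\text{Grow}_{j-1}(F')$.
4. Return $F=F^*\cup F_2$ and $N=N'\cup N_2$.

Inside Grow, an allocation is computed by replacing each bin with one *slot* per unit of capacity and running greedy matching between items and slots. Each slot has all the neighbors of its bin, so the result is half-maximal. Every greedy matching uses a fresh random order.

Grow$_j$ thus performs a fixed number of matching computations, on a schedule that does not depend on $X$. Its seed consists of one independent random order of all conceivable edges for each of these computations.

**Lemma 5.** *(a) Every merge of Grow$_j$ has similarity at least $\alpha/(1+\gamma)$. Every cluster in $F$ contains at least $b_j$ members of $X$. All similarities within $N$ are at most $\alpha+j\eta$.*

*(b) Say that two clusters conflict if they are disjoint and have similarity above $1-\gamma$. If $j=0$ or $\sigma_j\le n$, then $X\mapsto N$ is a $\sigma_j$-stable rule.*

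*Proof.* (a) The case $j=0$ is immediate. For $j\ge1$, the bound on merges follows by induction and Lemma 4. A marked host contains at least $b_j$ items. A cluster in $F_2$ contains at least $b_{j-1}$ hosts, and hence at least $b_{j-1}^2=b_j$ members of $X$. Pairs within $N'$ or within $N_2$ are bounded by induction. Clusters in $N_2$ are unions of unmarked hosts, so Lemma 4 and (1) bound their similarity to members of $N'$ by $\alpha+j\eta$.

(b) We have $j\le L$, so $\alpha+j\eta\le1-\gamma$ and $N$ contains no conflict. For $j=0$, stability follows from Lemma 3(a). Let $j\ge1$.

Describe the state of a run by one *record* per cluster. The record contains the cluster and its role in each open recursive call. The record of a host also contains its mark, active types and held items; held items have no separate records. Each matching computation has three properties.

- A record contributes at most $q$ nodes. Here $q=1$ in Grow$_0$, and $q=q_i:=2b_i(\log n+2)\le n$ in the call to Absorb made by Grow$_i$, for $1\le i\le j$.
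- Whether two nodes are adjacent depends only on those nodes and their records.
- Before the next matching computation, each record is replaced by at most one record. The replacement is determined by the old record and the matching edges at its nodes, including the records at their other ends. In Grow$_0$, we attribute a union to the record containing its smallest vertex.

The third property uses the fact that a host updates its active types from its own bins only.

Compare the runs on $X$ and $X+v$ under the same seed. Suppose that before some matching computation their sets of records have symmetric difference $d$. One graph can be turned into the other by first deleting and then inserting nodes, at most $\min\{dq,2n^2\}$ in all. Every intermediate graph has at most $n^2$ nodes, and the edge order is independent of these graphs.

By Lemma 3(b), except with probability $2n^{-8}$, the two matchings differ in at most $dq\Lambda$ edges. These edges touch at most $2dq\Lambda$ common records. All other common records have identical replacements. The new symmetric difference is therefore at most $d+4dq\Lambda\le5q\Lambda d$.

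Initially $d=1$. If no exception occurs, the final difference is at most $P_j$, where

$$P_0=5\Lambda,\qquad P_i=P_{i-1}^2\,(5q_i\Lambda)^{TL}.$$

We have $\log P_i=2\log P_{i-1}+O(TL(2^i+L))$. Dividing by $2^i$ and summing over $i\le j\le L$ gives $\log P_j=O(2^jTL^2)$. Choose $C$ so that $P_j\le\sigma_j/2$.

There are at most $\log P_j\le\log n$ matching computations, and the difference never exceeds $2n$. The exceptions thus contribute at most $1$ to the second moment, which is at most $P_j^2+1\le\sigma_j^2$. ∎

## 4 CoverHAC Algorithm

The main loop is Algorithm 3. Its subroutine Cover merges clusters of $U$ and splits the result into a small set $F$ and a set $N$ with low mutual similarities.

**Algorithm 3: CoverHAC$(G,\epsilon)$.** While some similarity is positive, run a *phase*:

1. Rescale the weights so that the maximum similarity is $1$. Let $U$ be the set of all current clusters, and let $\theta=1-\gamma$.
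2. While $U\neq\emptyset$, run a *stage*:
   - Let $(F,N,\theta)=\text{Cover}(U,\theta)$.
   - Run Absorb$(F,N,\theta,\infty)$.
   - Increase $\theta$ by $\eta$, and let $U$ be the set of hosts.

Cover uses two operations, Compress and Propose. We describe both for a current set $N$ of clusters, and write $e(\theta)$ for the number of pairs in $N$ with similarity above $\theta$.

**Compress.** A part may induce too many pairs of low similarity to fit on a machine. We therefore send only the graph $H$ on $N$ formed by the pairs with similarity above $\theta$. For disjoint unions $A,B$ of members of $N$, define

$$h(A,B)=\frac1{|A||B|}\sum_{\substack{xy\in H\\ x\subseteq A,\ y\subseteq B}}|x||y| .$$

This is average linkage for a $0/1$ weight function on the original vertices, so Section 3 applies to $h$. By (1), $w(A,B)\ge\theta\,h(A,B)$.

Compress$(\theta,k)$ builds $H$, takes a random $k$-partition of $N$, and runs Grow$_j$ with similarity $h$ on each part. If $k>1$, parts inducing more than $s$ edges of $H$ are left unchanged. The clusters that Grow returns in its first set move to $F$, and all others form the new $N$. A pair in the new $N$ is *dense* if its $h$-similarity exceeds $1-\gamma$. The parameters $j$ and $s$ are set by Cover.

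**Propose.** The second operation is a variant of an inner round of ParHAC, analyzed with a convex potential. Its description and proof are in the Appendix.

**Lemma 6.** *Let $\Phi$ be the sum of $\max\{w(x,y)-\theta,0\}$ over all pairs in $N$. There is an $O(1)$-round procedure, Propose, which merges clusters of $N$ at similarity at least $\theta/(1+\gamma)$. The new potential $\Phi'$ satisfies $\Phi'\le\Phi$ and $\mathbb E\Phi'\le(1-\gamma/16)\Phi$.*

By Markov's inequality, $\lceil32/\gamma\rceil$ calls to Propose form a trial whose goal is to halve $\Phi$. For constant $\epsilon$, this alone completes a phase in $O(\log n)$ rounds, which accounts for our improvement at $S=n^\delta$. The rest of the algorithm replaces that factor of $\log n$ by $\mu\cdot\mathrm{poly}(\log\log n)$.

**Algorithm 4: Cover$(U,\theta)$.**

1. Let $j\ge0$ be the largest integer with $|U|\sigma_j^4\le n$, or $j=0$ if there is none. Set $\sigma=\sigma_j$, $s=S/\sigma^2$, $Z=1+2^{4\kappa}n/S$, $F=\emptyset$ and $N=U$.
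2. While $e(\theta)>s\sigma(6TZ)^6$:
   - Set $\Delta=e(\theta)/s$.
   - Call Compress$(\theta,\lceil\Delta^{2/3}\rceil)$ $T$ times. A call that leaves more than $6Zs\Delta^{2/3}$ dense pairs is undone and retried.
   - Increase $\theta$ by $\eta$.
3. Call Propose until $\Phi\le\eta s\sigma$. Increase $\theta$ by $\eta$.
4. Call Compress$(\theta,1)$ $T$ times. Increase $\theta$ by $\eta$ and return $(F,N,\theta)$.

**Lemma 7.** *Suppose that all similarities are at most $1$ and $\theta\ge1-\gamma$. Cover merges only within $U$, at similarity at least $1-4\gamma$, and increases $\theta$ by $O(L\eta)$. On return, $|F|\le|U|/b_j$ and all similarities within $N$ are at most the new $\theta$. Cover needs $O(\kappa+\mu)$ successful trials, and each part given to Grow induces at most $S/\sigma$ edges of $H$.*

*Proof.* By Lemmas 5 and 6 and the bound $w\ge\theta h$, every merge has similarity at least $(1-\gamma)(1-2\gamma)/(1+\gamma)\ge1-4\gamma$. The clusters in $F$ are disjoint and each contains at least $b_j$ members of $U$. This bounds $|F|$.

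*One call to Compress.* The choice of $j$ gives $|U|\sigma^4\le2^{4\kappa}n$, and hence $|N|\sigma^2+s\le Zs$. Throughout an iteration of line 2, the graph $H$ has at most $s\Delta$ edges, because $e(\theta)$ cannot increase.

A dense pair either is a conflict between outputs of Grow or spans an edge of $H$ with an endpoint in an overflowing part. Distinct pairs span distinct edges. By Lemmas 1, 2 and 5(b), the expected number of dense pairs is at most

$$\big(|N|\sigma^2/2+2|N|+2s\big)\Delta^{2/3}\le3Zs\Delta^{2/3}.$$

So each attempt in line 2 is accepted with probability at least $1/2$. When $k=1$ there are no dense pairs.

*Repeated calls.* Suppose that $e(\theta+a)\le t$ before a call, where $a>0$, and that the call leaves $r$ dense pairs. Consider a new pair $A,B$ that is not dense and spans none of the old pairs with similarity above $\theta+a$. Each old pair it spans has similarity at most $\theta+a$ if it belongs to $H$, and at most $\theta$ otherwise. By (1),

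$$w(A,B)\le\theta+a\,h(A,B)\le\theta+(1-\gamma)a .$$

Thus $e(\theta+(1-\gamma)a)\le t+r$ after the call. Start from $a=1$ and $t=0$, and recall that $(1-\gamma)^T\le\eta$. After $T$ accepted calls, $e(\theta+\eta)$ is at most the total number of dense pairs they left.

In line 4 this total is zero, which proves the guarantee on $N$. In line 2 it is at most $6TZs\Delta^{2/3}\le s\Delta^{5/6}$. Since $2\le\sigma<\Delta\le n^2\sigma^2$ in every iteration, there are $O(L)$ iterations. This bounds the increase of $\theta$ and shows that lines 2 and 4 need $O(TL)$ successful trials.

*Line 3.* Initially $\Phi\le e(\theta)\le s\sigma(6TZ)^6$. It suffices to halve $\Phi$ a total of $O(\log(TZ/\eta))=O(\kappa+\mu)$ times. Afterwards $e(\theta+\eta)\le\Phi/\eta\le S/\sigma$, which bounds the size of $H$ in line 4. In line 2, the parts given to Grow have at most $s\le S/\sigma$ edges. ∎

We can now show that a phase makes progress after few stages.

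**Lemma 8.** *If $c$ is small enough, a phase has $O(\kappa L)$ stages. All its merges have similarity at least $1/(1+\epsilon)$, and it ends with maximum similarity at most $1-\gamma/2$.*

*Proof.* By Lemmas 4 and 7, all merges have similarity at least $1-4\gamma=1-\epsilon/2\ge1/(1+\epsilon)$.

We claim that between stages, every pair with a member outside $U$ has similarity at most $\theta$. This is vacuous initially. All merges take place inside $U$, so (1) preserves the claim for clusters already outside $U$. The clusters that leave $U$ in a stage are the items left by Absorb. Their mutual similarities are bounded by Lemma 7. Their similarities to hosts are bounded by Lemma 4, since no host is marked when $b=\infty$. This proves the claim.

Let $B=n/|U|$. A stage that does not empty $U$ multiplies $B$ by at least $b_j\ge2$, so $B\ge\sigma_0^4$ after $4\kappa$ stages. From then on, the maximality of $j$ gives $b_j^{8\kappa}=\sigma_{j+1}^4>B$. Each further stage therefore multiplies $\log B$ by at least $1+1/(8\kappa)$. Since $B\le n$ while $U$ is nonempty, there are $O(\kappa L)$ stages.

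Finally, $\ln(1/\eta)\le(5+\ln(1/c))L/\gamma$, so the total increase of $\theta$ is

$$O(\kappa L^2\eta)=O(TL^4\eta)=O\big(c\,(1+\ln(1/c))\,\gamma^3\big).$$

This is at most $\gamma/2$ for a small absolute constant $c$. When $U$ is empty, the claim bounds every similarity by $\theta\le1-\gamma/2$. ∎

## 5 CoverHAC Implementation

The calls to Absorb in Algorithm 3 involve the whole graph, so their allocations must be computed across machines. Each instance has at most $n$ items, $n(\log n+2)$ bins and $m$ edges. Bins without edges need not be stored.

**Lemma 9.** *A half-maximal allocation for such an instance can be computed with $O(L+\mu)$ successful trials, using $O(S)$ words per machine and $O(m+n)$ words in total.*

*Proof.* We assign items gradually. An edge is *live* if its item is unassigned and its bin is less than half full. An edge that is not live never becomes live, and we are done when no live edge remains. Let $S\Delta$ be the number of live edges and let $Q=(n/S)(\log n+3)$. Let $C'$ be a large constant.

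*Case 1: $\Delta\ge(C'Q)^{12}$.* Give a bin with $d$ live edges and residual capacity $r$ exactly $\min\{r,\lceil d/\Delta^{5/6}\rceil\}$ slots. Attach each live edge to one slot of its bin, independently and uniformly. The resulting graph has no more slots than edges, and its number of nodes is at most

$$SQ+S\Delta^{1/6}\le\nu:=2S\Delta^{1/6}.$$

Take a random $\lceil\Delta^{2/3}\rceil$-partition of the nodes. In each part with at most $S$ edges, run greedy matching in a common fixed order, and assign the matched items to the corresponding bins.

By Lemma 3(a), returning the unmatched nodes is a $1$-stable rule when conflict means adjacency. Let $Y$ count the edges whose item and slot are both unmatched. Lemmas 1 and 2 give $\mathbb EY\le3(\nu+S)\Delta^{2/3}=O(S\Delta^{5/6})$. We count the edges that stay live in two groups.

First consider bins that have more than half of their slots matched but are still less than half full. Such a bin cannot have had $r$ slots, so it had at least $d/\Delta^{5/6}$. Together these bins have at most $2n$ slots, and therefore at most $2n\Delta^{5/6}$ live edges.

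For the other bins, fix a set $P$ of nodes. Let $t(P)$ count the initially live edges whose item is in $P$ and whose bin has at least half of its slots in $P$. Each of these edges is attached to a slot in $P$ independently with probability at least $1/2$. If $t(P)\ge32\nu$, a Chernoff bound shows that at least $t(P)/4$ of them are so attached, except with probability $e^{-2\nu}$.

Take a union bound over the at most $2^\nu$ choices of $P$, and then let $P$ be the set of unmatched nodes. Except with probability $e^{-\nu}\le e^{-n}$, the second group has at most $32\nu+4Y$ edges.

The expected number of remaining live edges is thus $O(SQ\Delta^{5/6})$. With probability at least $1/2$, the new value of $\Delta$ is at most $C'Q\Delta^{5/6}\le\Delta^{11/12}$. Hence $O(L)$ successful trials take us out of this case.

*Case 2: $1<\Delta<(C'Q)^{12}$.* Each item with a live edge proposes along a uniformly random live edge, and each bin accepts as many proposals as fit. Fix an item and the proposals of all other items. Suppose that a fraction $f$ of its live edges lead to bins filled by those proposals. These edges cease to be live, and with probability at least $1-f$ the item is assigned. The expected fraction of its edges that stay live is at most $f(1-f)\le1/4$.

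So $\Delta$ halves with probability at least $1/2$. After $O(\log Q)=O(L+\mu)$ successes we have $\Delta\le1$, and one machine finishes the allocation greedily. ∎

**Running Grow.** Isolated vertices of a part are returned unchanged in $N$, so they need not be sent to a machine. A part has at most $S/\sigma$ edges, and each contributes at most $2b_j$ edges to any matching computation. Since $2b_j\le\sigma^{2/3}$, the computation fits in $O(S)$ words. Small parts are packed together and processed one after another. Different parts consult the seed only on disjoint sets of edges, so each machine can generate its orders independently.

In line 2 of Cover we have $k\ge\sigma^{2/3}\ge2b_j$, and the parts induce at most $m/k$ edges in expectation. In line 4 there is a single part. In both cases one matching computation has expected total size $O(m+n)$ over all parts. Grow$_j$ makes $O(2^jTL)=O(TL\log n)$ such computations.

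All other operations reduce to a constant number of sorts and prefix sums on $O(m+n)$ words. In particular, the active types of a host form a bit mask of $O(1)$ words. Each trial therefore has expected work $(m+n)(\epsilon^{-1}\log n)^{O(1)}$.

*Proof of Theorem 1.* Let $\tau$ be the maximum similarity at the start of a phase, in the original units. Throughout the phase all similarities are at most $\tau$. By Lemma 8, every merge in this phase or an earlier one has similarity at least $\tau/(1+\epsilon)$. Simultaneous merge sequences involve disjoint clusters, so we may list them one after another. Every merge in the resulting sequence is both $(1+\epsilon)$-approximate and $(1+\epsilon)$-good.

A positive similarity is at least the smallest edge weight divided by $n^2$. By Lemma 8, all similarities are therefore zero after $O(\gamma^{-1}\log(nW))$ phases, and the dendrogram is complete.

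By Lemmas 7 and 9, a stage needs $O(\kappa+\mu+TL(L+\mu))=O(\kappa\mu)$ successful trials. The whole algorithm thus needs at most

$$K=\Theta\big(\gamma^{-1}\kappa^2L\,\mu\log(nW)\big)$$

of them. Each trial succeeds with conditional probability at least $1/2$, and $K\ge\log n$. Hence the number of trials is $O(K)$ in expectation and, by a Chernoff bound, with high probability.

A trial takes $O(1/\gamma)$ rounds, and $\kappa^2=O(\gamma^{-2}L^4\log^2(L/\gamma))=O(\gamma^{-3}L^5)$. The number of rounds is therefore $O(\epsilon^{-5}L^6\mu\log(nW))$. The memory and work bounds follow from Lemma 9 and the discussion above. ∎

## 6 Conclusion

With linear memory per machine, a full $(1+\epsilon)$-approximate average-linkage dendrogram can be computed in $\log(nW)\cdot\mathrm{poly}(\epsilon^{-1}\log\log n)$ rounds. The result is theoretical: the constants are large, and we have not implemented the algorithm.

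The remaining logarithmic factor counts similarity scales, and we do not know whether it is necessary. It is also open whether $\tilde O(\log n)$ rounds suffice with $n^\delta$ words per machine, and whether TeraHAC with affinity partitioning has a comparable bound.

## A Missing Proofs

**Proof of Lemma 3.** (a) Scan the edges of $\Gamma$ in both runs simultaneously. Call a node *free* in a run if it is present and unmatched. We maintain that one set of free nodes equals the other plus a single node $z$. Initially $z=v$.

An edge taken in both runs, or in neither, preserves this. An edge taken in only one run must have the form $zy$, where $y$ is free in both runs, and it is taken in the run where $z$ is free. Afterwards the invariant holds with $y$ in place of $z$.

(b) Let $r\le n^4$ be the number of edges. An edge is *available* in a run if both its endpoints are free. Available edges have not yet been scanned, and the set of available edges only shrinks. While a node has at least $d$ available edges, each scanned edge matches it with conditional probability at least $d/r$.

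Hence the probability that a given node has more than $20r\ln n/i$ available edges after $i\ge1$ scans is at most $n^{-20}$. By a union bound, except with probability $2n^{-14}$, this degree bound holds for every node, every $i$ and both runs.

Suppose the degree bound holds after $i$ scans, where $1\le i<r$. By part (a), the next edge is taken in exactly one run with conditional probability at most

$$\frac{20r\ln n}{i(r-i)}=20\ln n\Big(\frac1i+\frac1{r-i}\Big).$$

These bounds, together with $1$ for the first scan, sum to $O(\log^2n)$. The number of such edges before the degree bound first fails is therefore stochastically dominated by a sum of independent indicators with mean $O(\log^2n)$. By a Chernoff bound it is $O(\log^2n)$, except with probability $n^{-11}$. ∎

**Proof of Lemma 6.** Write $\varphi(x,y)=\max\{w(x,y)-\theta,0\}$. Order the clusters of $N$ by nondecreasing size, breaking ties by identifier, and write $y\succ x$ if $y$ comes later. Let $d(x)=\sum_{y\succ x}\varphi(x,y)$, so that $\Phi=\sum_xd(x)$.

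Color each cluster red or blue by an independent fair coin. Each blue $x$ with $d(x)>0$ picks $y\succ x$ with probability $\varphi(x,y)/d(x)$, and proposes to $y$ if $y$ is red. Each red $y$ goes through its proposals in a fixed order. It merges with a proposer as long as the total size previously accepted is less than $\gamma|y|$, where $|y|$ is its size before these merges.

This takes $O(1)$ sorts and prefix sums. By (2), every merge has similarity at least $\theta/(1+\gamma)$.

Let $f_x$ be $|x|$ divided by the size of the new cluster containing $x$. By (1) and convexity, $\Phi'\le\sum_{x\prec y}f_xf_y\varphi(x,y)$. Hence

$$\Phi-\Phi'\ge\sum_xg_x,\qquad\text{where}\quad g_x=\sum_{y\succ x}(1-f_xf_y)\,\varphi(x,y)\ge0 .$$

Fix $x$ with $d(x)>0$. Condition on all colors, with $x$ blue, and on the choices of all other clusters. Call a red $y\succ x$ *busy* if its proposals from clusters other than $x$ have total size at least $\gamma|y|$. Let $a$ be the sum of $\varphi(x,y)$ over busy $y$, and let $u$ be the sum over the other red $y\succ x$.

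Whatever $x$ picks, every busy $y$ has $f_y\le1/(1+\gamma)$, so $g_x\ge\gamma a/2$. With probability $u/d(x)$, the cluster $x$ picks a red cluster that is not busy. It is then accepted, so $f_x\le1/2$ and $g_x\ge d(x)/2$. The conditional expectation of $g_x$ is thus at least

$$\max\{\gamma a/2,\;u/2\}\ge\gamma(a+u)/4 .$$

The cluster $x$ is blue with probability $1/2$, and given this, $a+u$ has mean $d(x)/2$. So $\mathbb Eg_x\ge\gamma\,d(x)/16$. Summing over $x$ proves the lemma. ∎
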